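# How Much Does a Black-Box Outer Function Cost When Only the Composition Is Convex?

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic compositional optimization (SCO) minimizes $F=f\circ g$, where $g$ maps $p$ parameters to $d$ intermediate values. We study the outer black-box case in which each outer sample returns one noisy value in $[0,1]$. Even if $F$ is convex, $f$ may be non-convex, so derivative-free convex methods do not apply in $\mathbb R^d$.

We prove that convexity of the composition is nevertheless enough. For every known continuous inner map on a compact convex domain and every Lipschitz outer function with convex composition, $m$ noisy values give excess risk $\tilde O(d^{5/2}/\sqrt m)$, **with no dependence on $p$**. The proof rests on a new exploration inequality for convex functions that factor through an arbitrary continuous map into $\mathbb R^d$.

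Estimating $g$ from $n$ samples adds $O(n^{-1/2})$, under smoothness, bounded variance and convexity of the empirical compositions. In contrast, an inner black box evaluated once per sample can cost $\Omega(\min\{1,p/\sqrt n\})$. For convex black-box vertical federated learning (VFL) with differentiable Lipschitz components, we obtain the minimax rate $\min\{\sqrt{p/n},n^{-1/4}\}$, up to logarithms and powers of $d$. The guarantees are information-theoretic: computation with the inner map is unrestricted.

## 1 Introduction

Risk-averse learning, distributionally robust optimization and policy evaluation all lead to problems of the form

$$\min_{w\in\mathcal W}\ F(w)=f(g(w)),\qquad g=\mathbb E_z[g_z]:\mathbb R^p\to\mathbb R^d,\qquad f=\mathbb E_{\bar z}[f_{\bar z}]:\mathbb R^d\to\mathbb R. \tag{1}$$

The standard gradient methods for (1) are SCGD [1] and SCSC [2]. Their generalization was analyzed in [3].

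Chen, Chen and Gu [4] asked how the learning guarantee changes when the outer function, the inner function, or both are black boxes. Under smoothness and a Polyak–Łojasiewicz condition, they state upper bounds of the same order for the outer and inner cases. Their methods evaluate each sampled function at several nearby points. This leaves open what a black box must cost, and whether its position matters.

Often $g$ is a large model owned by the learner, while $f$ is an experiment or a remote server that scores a few of its outputs. The unknown function then has only $d\ll p$ arguments, and one hopes to pay for $d$ alone.

Bandit convex optimization delivers this if the problem is already convex in $\mathbb R^d$, for example if $g$ is affine. Regret $\mathrm{poly}(d)\sqrt T$ was first obtained, up to logarithms, by Bubeck and Eldan [5]. Lattimore [6] reduced the factor to $d^{5/2}$, and Bakhtiari et al. [7] reduced it to $d^{3/2}$.

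The convex SCO model of [1], however, makes no convexity or monotonicity assumption on $f$ or $g$. Applying [7] directly to $F$ then costs $p^{3/2}$. The closest work that exploits a known nonlinear inner map is that of Saha et al. [8], who treat $d=1$ with a convex outer loss.

We remove these structural restrictions. Our contributions are as follows.

- *Exploration through a nonlinear inner map.* Bounded convex functions that factor through any continuous map into $\mathbb R^d$ have information ratio $\tilde O(d^4)$ (Theorem 1). With Lipschitz outer functions, this gives regret $\tilde O(d^2\sqrt{T\log N})$ against $N$ reference points, even if the known inner map changes in every round (Theorem 2).
- *Learning guarantees for black-box SCO.* Under Assumptions 1–4 below, the outer black-box excess risk is $O(n^{-1/2})+\tilde O(d^{5/2}m^{-1/2})$ (Theorem 3). With one value per sample, no such $p$-free bound exists for an inner black box (Theorem 4). With exact values and a known Lipschitz $g$, a smooth $f$ needs $O(d^3\log(1/\epsilon))$ queries. A nonsmooth $f$ with Lipschitz constant $O(1/\epsilon)$ can need $\Omega(1/\epsilon)$ queries at $d=3$ (Theorem 5).
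- *Application to VFL.* For convex sample losses with differentiable Lipschitz components, the rate of [8] extends to every $d$ and to non-convex outer losses, up to logarithms and powers of $d$. One bit of feedback per sample suffices (Corollary 2).

## 2 Preliminaries

The domain $\mathcal W\subset\mathbb R^p$ is compact and convex, with diameter at most $D$. The learner has $n$ inner and $m$ outer samples, all independent. For a finite list $S$ of inner samples, put $g_S=|S|^{-1}\sum_{z\in S}g_z$. The excess risk of an output $\hat w\in\mathcal W$ is $\mathbb E F(\hat w)-\min_{\mathcal W}F$.

A *white-box* sample reveals its whole function. A *black-box* sample can be evaluated once, at an adaptively chosen point. The notation $\tilde O$ hides powers of logarithms of $d,n,m,T$ and $2+L_fL_gD$. It never hides a dependence on $p$.

**Definition 1.** Fix $L_f>0$. For a continuous $g:\mathcal W\to\mathbb R^d$, let $\mathcal F(g)$ be the set of convex functions on $\mathcal W$ of the form $f\circ g$, where $f:\mathbb R^d\to[0,1]$ is $L_f$-Lipschitz.

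Section 3.1 needs nothing beyond this definition. The next four assumptions are used when $g$ must be estimated.

**Assumption 1.** Each $f_{\bar z}$ takes values in $[0,1]$, and the mean $f$ is $L_f$-Lipschitz. Each $g_z$ is $L_g$-Lipschitz on a fixed open neighborhood of $\mathcal W$.

**Assumption 2.** $\mathbb E_z\|g_z(w)-g(w)\|^2\le V_g$ for all $w\in\mathcal W$.

**Assumption 3.** Each $g_z$ is differentiable, and $\nabla f$ is $\alpha_f$-Lipschitz.

**Assumption 4.** $f\circ g_S$ is convex on $\mathcal W$ for every finite $S$.

**Remark 1.** Assumption 4 follows by averaging from the convexity of $f_{\bar z}\circ g_S$ assumed in [3]. By the law of large numbers, it implies that $F$ is convex.

For an example, let $h_z$ be affine, let $g_z=(h_z,h_zh_z^\top)$, and let $f(v)=\mathbb E\phi(Z)$. Here $\phi$ is an unknown convex cost, and $Z$ is Gaussian with first and second moments $v$. For independent standard normal $\xi_z$,

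$$f(g_S(w))=\mathbb E\,\phi\Big(h_S(w)+|S|^{-1/2}\sum_{z\in S}\xi_z\,(h_z(w)-h_S(w))\Big),$$

which is convex in $w$. Yet $\phi(t)=t^4$ gives $f(v)=3v_2^2-2v_1^4$, which is neither convex nor monotone.

We use the following online protocol, with fixed reference points $w_1,\dots,w_N\in\mathcal W$ and $N\ge2$. In round $t\le T$:

1. The environment chooses a continuous $g_t$ and some $F_t\in\mathcal F(g_t)$, possibly depending on the past.
2. The learner sees $g_t$ and plays $x_t\in\mathcal W$.
3. The learner receives $Y_t\in[0,1]$ with conditional mean $F_t(x_t)$.

Set

$$r=22+4\log(dT),\qquad \kappa=1000\,d^2r^3,\qquad \eta=\sqrt{\frac{\log N}{32\kappa^2T}}. \tag{2}$$

A *move* is a triple $(x,q^0,q^1)$, where $x\in\mathcal W$ and $q^0,q^1$ are positive probability vectors on $[N]$. For current weights $q$, its cost against $(F,i)$ is

$$\Lambda_q(x,q^0,q^1;F,i)=F(x)-F(w_i)+\frac1\eta\Big[F(x)\log\frac{q_i}{q^1_i}+(1-F(x))\log\frac{q_i}{q^0_i}\Big].$$

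**Algorithm 1** (One-bit outer black-box learning). Start with uniform $q_1$. For $t=1,\dots,T$:

1. Choose a finitely supported distribution $P_t$ on moves such that
$$\max_{F\in\mathcal F(g_t),\,i\in[N]}\ \mathbb E_{P_t}\Lambda_{q_t}(\,\cdot\,;F,i)<2/T+32\eta\kappa^2. \tag{3}$$
2. Draw $(x_t,q^0,q^1)\sim P_t$ and play $x_t$.
3. Draw $y_t\sim\mathrm{Bernoulli}(Y_t)$ and set $q_{t+1}=q^{y_t}$.

This template is exploration by optimization [9, 10]. Our task is to show that (3) is feasible.

## 3 Main Results

Table 1 compares the guarantees. Proofs are in *Appendices C, D*.

**Table 1.** Excess risk from $T$ black-box values, for known inner maps and convex compositions. Logarithms and Lipschitz constants are omitted.

| Result | Inner map | Outer function | Excess risk |
|---|---|---|---|
| [7] applied to $F$ | arbitrary | may be non-convex | $p^{3/2}/\sqrt T$ |
| [7] applied to $f$ | fixed, affine | convex | $d^{3/2}/\sqrt T$ |
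| **Cor. 1(a)** | fixed, continuous | Lipschitz, may be non-convex | $d^{5/2}/\sqrt T$ |
| [8] | varying, Lipschitz, $d=1$ | Lipschitz, convex | $\min\{\sqrt{p/T},\,T^{-1/4}\}$ |
| **Cor. 2** | i.i.d., differentiable, Lipschitz | differentiable, Lipschitz, may be non-convex | $\min\{d^2\sqrt{p/T},\,d^{5/4}T^{-1/4}\}$ |

### 3.1 Learning Guarantees for a Known Inner Map

Let $\Delta_N$ be the probability simplex, with vertices $e_1,\dots,e_N$.

**Theorem 1.** *Let $G:\Delta_N\to\mathbb R^d$ be continuous. Let $F_1,\dots,F_N:\Delta_N\to[0,1]$ be continuous, convex, and constant on each fiber of $G$. For $\omega\in\Delta_N$, put $\bar F=\sum_i\omega_iF_i$ and*

$$R(x)=\bar F(x)-\sum_i\omega_iF_i(e_i),\qquad V(x)=\sum_i\omega_i\big(F_i(x)-\bar F(x)\big)^2 .$$

*For every $T\ge1$, with $\kappa$ as in (2), some distribution on at most two points $x\in\Delta_N$ satisfies*

$$\mathbb E R(x)\le 1/T+16\kappa\sqrt{\mathbb E V(x)}.$$

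**Remark 2.** If $\omega$ is a prior on the best reference point, then $R$ is the Bayesian regret of a query and $V$ measures what the query reveals. Theorem 1 therefore bounds the information ratio of [11] by $\tilde O(d^4)$, whatever $N$ is. The results of [5, 6, 7] concern convex functions on $\mathbb R^d$, which corresponds to affine $G$.

**Theorem 2.** *Condition (3) is always feasible, and for every $i\in[N]$ Algorithm 1 satisfies*

$$\mathbb E\sum_{t=1}^T\big(F_t(x_t)-F_t(w_i)\big)\le 2+12\kappa\sqrt{T\log N}.$$

**Corollary 1.** *For suitable reference points and every fixed $w\in\mathcal W$, the regret $\mathbb E\sum_t(F_t(x_t)-F_t(w))$ has the following bounds.*

*(a) If $g_t=g$ for all $t$ and $g(\mathcal W)$ has diameter at most $D_g$, it is at most*

$$3+12\kappa\sqrt{dT\log(2+2L_fD_gT)}.$$

*(b) If the $g_t$ are arbitrary $L_g$-Lipschitz maps, it is at most*

$$3+12\kappa\sqrt{pT\log(2+2L_fL_gDT)}.$$

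**Remark 3.** Take $F_t=F$, $T=m$ and $Y_t=f_{\bar z_t}(g(x_t))$ in (a). By Jensen's inequality, the average of the $x_t$ has excess risk of order $d^{5/2}/\sqrt m$, up to logarithms. No smoothness is needed. The individual losses $f_{\bar z}$ may even be discontinuous.

### 3.2 Learning Guarantees for Black-box SCO

We now let the inner map be estimated from data.

**Theorem 3.** *Let Assumptions 1–4 hold and let $n\ge200$. With $n$ white-box inner samples and $m$ black-box outer samples, some learner achieves*

$$\mathbb EF(\hat w)-\min_{\mathcal W}F\le\frac{14DL_g(L_f+\alpha_f\sqrt{V_g})}{\sqrt n}+\tilde O\Big(\frac{d^{5/2}}{\sqrt m}\Big).$$

**Theorem 4.** *Consider instances satisfying Assumptions 1–4 with $D=2$, $L_f=L_g=V_g=1$ and $\alpha_f=4$.*

*(a) If the outer samples are black-box and $p\ge d$, every learner has worst-case excess risk at least $\frac1{64\pi}\min\{1,d/\sqrt m\}$, even if $g$ is known.*

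*(b) If the inner samples are black-box, every learner has worst-case excess risk at least $\frac1{64\pi}\min\{1,p/\sqrt n\}$, even if $d=1$ and $f$ is known.*

**Remark 4.** Theorem 4 adapts the standard linear construction [12], and we include it for comparison. Together, Theorems 3 and 4 answer the question of [4] for this model, up to logarithms and powers of the dimensions. Hiding the outer function costs a power of $d$ and preserves the square-root rate. Hiding the inner function, alone or together with the outer one, costs at least a factor $p$. The bounds in [4] use different assumptions and multi-point feedback, so they are not directly comparable.

The last result concerns noiseless outer values.

**Theorem 5.** *Let $g$ be known and $L_g$-Lipschitz, let $f$ be $L_f$-Lipschitz, and let $f\circ g$ be convex. Suppose that exact values of $f$ can be queried anywhere in $\mathbb R^d$.*

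*(a) If $\nabla f$ is $\alpha_f$-Lipschitz with $\alpha_f$ known, then $O\big(d^3\log(2+L_fL_gD/\epsilon)\big)$ queries suffice to find an $\epsilon$-optimal point.*

*(b) For every integer $M\ge4$ there are nonsmooth instances with $d=3$, $D,L_g\le2$ and $L_f\le M+2$ with the following property. Any randomized learner that reaches error below $1/M$ with probability at least $1/2$ on each of them needs a budget of at least $M/2-1$ queries.*

**Remark 5.** A convex Lipschitz function of three variables can be minimized with logarithmically many exact values [13]. Part (b) shows that $\mathcal F(g)$ can be exponentially harder than that. Thus the class in Corollary 1 is not low-dimensional convex optimization in different coordinates.

## 4 Applications

In zeroth-order VFL [14], a client sends an embedding $g_z(w)\in\mathbb R^d$ to a server and receives loss values. The client knows its own map $g_z$. The server's loss $f_z$ is hidden, and it absorbs the label, the server model and the other clients' embeddings.

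As in [4], we study one client. We hold the other parties fixed, so the risk is $F(w)=\mathbb E_z f_z(g_z(w))$. Each of $n$ i.i.d. samples permits one server query.

**Corollary 2.** *Suppose that every $f_z:\mathbb R^d\to[0,1]$ is $L_f$-Lipschitz, every $g_z$ is $L_g$-Lipschitz, and every $f_z\circ g_z$ is convex on $\mathcal W$.*

*(a) Excess risk $\tilde O(d^2\sqrt{p/n})$ is achievable with one bit from the server per sample.*

*(b) If also $f_z$ and $g_z$ are differentiable, with $\|\nabla g_z\|\le L_g$, the same feedback permits excess risk $\tilde O\big((1+L_fL_gD)\,d^{5/4}n^{-1/4}\big)$.*

*(c) If $d\le\min\{p,\sqrt n\}$, every learner has excess risk at least $\frac{\sqrt d}{300}\min\{\sqrt{p/n},n^{-1/4}\}$ on some instance as in (b) with $L_f=L_g=1$ and $D=2$. This holds even with real-valued feedback.*

The proof is in *Appendix E*.

**Remark 6.** The dependence on $p$ returns here because the inner map and the hidden loss share a sample. Saha et al. [8] found this effect for $d=1$, and part (c) is a block version of their construction.

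## 5 Conclusions

When the inner map is known, convexity of the composition suffices to optimize a noisy Lipschitz outer black box at the square-root rate. The cost is polynomial in the intermediate dimension and independent of the number of parameters.

Three questions remain open:

- The optimal exponent of $d$ in the excess risk is only located between $1$ and $5/2$.
- We have no efficient implementation of Algorithm 1.
- We do not know whether Assumption 4 in Theorem 3 can be weakened to convexity of $F$ alone.

## A Notations

| Notation | Description |
|---|---|
| $\Delta_I$ | probability vectors supported on $I\subset[N]$ |
| $\nu u$ | coordinatewise product of two vectors |
| $\Vert y\Vert_\nu$ | $(\sum_i\nu_iy_i^2)^{1/2}$ |
| $\nabla g$ | the $p\times d$ transposed Jacobian, with the operator norm |
| $F'(x;h)$ | one-sided directional derivative |
| $\mathrm{clip}$ | projection of $\mathbb R$ onto $[0,1]$ |

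## B Lemmas

**Lemma 1** (known results).

*(a) (Borsuk–Ulam.) A continuous map $S^d\to\mathbb R^d$ takes the same value at some pair of antipodal points.*

*(b) ([15].) Let $k\ge1$, and let $G$ be a continuous map from a simplex with $(d+1)(k-1)+1$ vertices to $\mathbb R^d$. Then the images of all faces with $d(k-1)+1$ vertices have a common point.*

*(c) ([16].) Let $\mathcal X$ be convex, and let $\mathcal Y$ be compact, Hausdorff and convex. If $\Phi:\mathcal X\times\mathcal Y\to\mathbb R$ is affine in each variable and continuous in the second, then $\inf_{\mathcal X}\max_{\mathcal Y}\Phi=\max_{\mathcal Y}\inf_{\mathcal X}\Phi$.*

**Lemma 2.** *Let $\nu$ be a positive probability vector on a finite set $J$, and let $A\in\mathbb R^{J\times J}$ have rank at most $d$. Some $\sigma\in[-1,1]^J$ satisfies*

$$\|A(\nu\sigma)\|_\nu\ge\frac{\sqrt{2/\pi}}{d}\Big(\sum_j\nu_j|A_{jj}|^{1/2}\Big)^2 .$$

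*Proof.* Assume $A\ne0$ and let $k$ be its rank. A $\|\cdot\|_\nu$-orthonormal basis of the column space gives $A_{ij}=\langle\alpha_i,y_j\rangle$, where $\alpha_i,y_j\in\mathbb R^k$ and $\sum_i\nu_i\alpha_i\alpha_i^\top=I_k$. Hence $\|A(\nu\sigma)\|_\nu=\|\sum_j\nu_j\sigma_jy_j\|$. Call the maximum of this quantity $M$.

For a standard Gaussian $Z\in\mathbb R^k$, the choice $\sigma_j=\operatorname{sign}\langle y_j,Z\rangle$ shows that $\sum_j\nu_j|\langle y_j,Z\rangle|\le M\|Z\|$. Taking expectations gives

$$\sqrt{2/\pi}\sum_j\nu_j\|y_j\|\le M\sqrt k.$$

Finally, by Cauchy–Schwarz,

$$\Big(\sum_j\nu_j|A_{jj}|^{1/2}\Big)^2\le\sum_j\nu_j\|\alpha_j\|\cdot\sum_j\nu_j\|y_j\|\le\sqrt k\sum_j\nu_j\|y_j\|.\qquad\square$$

For $a>0$, let $\chi_a$ be the odd function with $\chi_a'(t)=\mathrm{clip}(2-|t|/a)$. It is the identity on $[-a,a]$, it satisfies $|\chi_a|\le3a/2$, and its derivative is $1/a$-Lipschitz.

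**Lemma 3.** *Fix integers $l,k,T\ge1$. For $\theta\in\{\pm1\}^{k\times l}$, put*

$$a=\frac1{\sqrt{lk}},\qquad \beta=\frac1{16\pi a}\min\Big\{\sqrt{\frac kT},\frac1{l\sqrt k}\Big\},\qquad h_{\theta,j}(v)=\beta\sum_{s=1}^l\theta_{js}\chi_a(v_s).$$

*Draw $T$ independent pairs $(j,\xi)$ with independent entries. The index $j$ is uniform on $[k]$ and is revealed. The noise $\xi$ is hidden and has density $4\cos^2(2\pi(t-\frac12))$ on $[\frac14,\frac34]$. Each pair allows one adaptive evaluation of $\xi+h_{\theta,j}$.*

*Then, for some $\theta$, a given learner has excess risk at least $\frac1{64\pi}\min\{l\sqrt{k/T},k^{-1/2}\}$ for the objective $\frac1k\sum_jh_{\theta,j}(w_{j\cdot})$ on $[-a,a]^{k\times l}$.*

*Proof.* The derivative of the square root of the noise density has squared $L^2$ norm $4\pi^2$. Two shifts of the density at distance $b$ therefore have Hellinger affinity at least $1-2\pi^2b^2$.

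Flipping $\theta_{js}$ changes an observation by at most $4\beta a$, and only for pairs with index $j$. Condition on all indices, multiply the conditional affinity bounds, and average. The two transcript laws have affinity at least $1-32\pi^2\beta^2a^2T/k$. Their total variation distance is thus at most $8\pi\beta a\sqrt{T/k}\le1/2$.

For uniform $\theta$, it follows that $\Pr(\theta_{js}\hat w_{js}\ge0)\ge1/4$. The excess objective equals $\frac\beta k\sum_{j,s}(\theta_{js}\hat w_{js}+a)$, so its mean is at least $l\beta a/4$. $\square$

The functions $h_{\theta,j}$ are $1$-Lipschitz and bounded in absolute value by $0.04$. For $k=1$, their gradients are $1$-Lipschitz.

## C Proofs for a Known Inner Map

**Proof of Theorem 1.**

By passing to a face, assume that all $\omega_i>0$. Write

$$b_i=F_i(e_i),\qquad X_i=F_i-\bar F,\qquad \gamma=1-1/r.$$

Let $x_0$ minimize $\bar F$, and put $\epsilon=R(x_0)$. If $\epsilon\le1/T$, the point mass at $x_0$ suffices. Assume from now on that $\epsilon>1/T$.

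**Step 1: choice of a base point.** Let $I=\{i:b_i<\bar F(x_0)\}$, which is nonempty. On $\Delta_I$, define

$$\Gamma(x)=\bar F(x)-\langle b,x\rangle\in(0,1],\qquad Q(x)=\Big(\sum_i\omega_i(x_i/\omega_i)^r\Big)^{1/r}\ge1 .$$

Let $\nu$ *maximize* $\Gamma/Q^\gamma$ on $\Delta_I$. Put $\lambda=\Gamma(\nu)$ and $J=\operatorname{supp}\nu$.

At the point $\omega(\cdot\mid I)$ we have $Q=\omega(I)^{-\gamma}$ and

$$\Gamma\ge\frac1{\omega(I)}\sum_{i\in I}\omega_i(\bar F(x_0)-b_i)\ge\frac{\epsilon}{\omega(I)}.$$

Therefore $\lambda\ge\epsilon Q(\nu)^\gamma\ge\epsilon$. Since $\lambda/\epsilon\le T\le e^{r-1}$,

$$Q(\nu)\le(\lambda/\epsilon)^{1+1/(r-1)}\le e\lambda/\epsilon. \tag{4}$$

Consider relative perturbations in

$$U=\{u\in\mathbb R^J:\langle\nu,u\rangle=0,\ \|u\|_\infty\le1/r\}.$$

For $u\in U$, the point $\nu+\nu u$ lies in $\Delta_J$. Let $\rho_j=\omega_j(\nu_j/\omega_j)^r/Q(\nu)^r$, which defines a probability vector on $J$. As $(1+t)^r\le e^{rt}\le1+rt+r^2t^2$ for $|t|\le1/r$,

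$$\frac{Q(\nu+\nu u)^r}{Q(\nu)^r}=\sum_j\rho_j(1+u_j)^r\le1+r\langle\rho,u\rangle+r^2\|u\|_\infty^2 .$$

Maximality of $\nu$ and the inequality $y^{\gamma/r}\le1+\frac\gamma r(y-1)$ now give

$$\Gamma(\nu+\nu u)\le\lambda\big(1+\gamma\langle\rho,u\rangle+r\|u\|_\infty^2\big)\le2\lambda . \tag{5}$$

**Step 2: curvature and diagonal slopes.** The point $\nu$ lies in the relative interior of $\Delta_J$. For each $i\in[N]$, choose a subgradient $a_i\in\mathbb R^J$ of $F_i|_{\Delta_J}$ at $\nu$. Add a constant vector to arrange that $\langle a_i,\nu\rangle=0$.

Let $\mathcal T=\{h\in\mathbb R^J:\sum_jh_j=0\}$. For $\nu+h\in\Delta_J$, put

$$B_i(h)=F_i(\nu+h)-F_i(\nu)-\langle a_i,h\rangle\ge0.$$

Write $\bar a=\sum_i\omega_ia_i$ and $\bar B=\sum_i\omega_iB_i$. The first inequality in (5) becomes

$$\langle\bar a-b,\nu u\rangle+\bar B(\nu u)\le\gamma\lambda\langle\rho,u\rangle+\lambda r\|u\|_\infty^2 .$$

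Replace $u$ by $\pm tu$, use $\bar B\ge0$, and let $t\downarrow0$. The linear terms must agree, so

$$\langle\bar a-b,h\rangle=\gamma\lambda\sum_j\frac{\rho_jh_j}{\nu_j}\quad(h\in\mathcal T),\qquad\quad \bar B(\nu u)\le\lambda r\|u\|_\infty^2\quad(u\in U). \tag{6}$$

Taking $h=e_j-\nu$ with $j\in J$ yields

$$\bar a_j-b_j+\langle b,\nu\rangle=\gamma\lambda(\rho_j/\nu_j-1)\ge-\gamma\lambda.$$

Convexity of $F_j$ gives $(a_j)_j\le b_j-F_j(\nu)$. Define $A_{ij}=(a_i)_j-\bar a_j$ for $i,j\in J$. Then $A\nu=0$. Using $\langle b,\nu\rangle=\bar F(\nu)-\lambda$, the last two inequalities give

$$A_{jj}\le-X_j(\nu)-\lambda/r\qquad\text{for every }j\in J. \tag{7}$$

**Step 3: $A$ has rank at most $d$.** By (6), $0\le B_i(h)\le\bar B(h)/\omega_i=O(\|h\|^2)$ as $h\to0$.

Suppose that $h\mapsto(\langle a_i,h\rangle)_{i\in[N]}$ is injective on a $(d+1)$-dimensional subspace of $\mathcal T$. By Lemma 1(a), for every small $t>0$ that subspace contains a unit vector $h_t$ with $G(\nu+th_t)=G(\nu-th_t)$. Every $F_i$ is constant on the fibers of $G$, so

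$$0=F_i(\nu+th_t)-F_i(\nu-th_t)=2t\langle a_i,h_t\rangle+O(t^2).$$

Any limit point of $h_t$ as $t\to0$ is then a unit vector annihilated by all the $a_i$. This contradicts injectivity.

The map therefore has rank at most $d$ on $\mathcal T$. It also annihilates $\nu$, and $\mathbb R^J=\mathcal T\oplus\mathbb R\nu$. Hence the $a_i$ span at most $d$ dimensions. The rows of $A$ lie in their span.

**Step 4: an informative point near $\nu$.** Put $\delta=\max_{u\in U}\|X(\nu+\nu u)\|_\nu$. We claim that

$$\delta\ge\lambda/\kappa. \tag{8}$$

This is immediate if $\delta\ge\lambda/(4r)$, so suppose otherwise. By Chebyshev's inequality, $|X_j(\nu)|\le\lambda/(2r)$ on a set of $\nu$-mass at least $3/4$. On that set, (7) gives $|A_{jj}|\ge\lambda/(2r)$. Lemma 2 provides $\sigma\in[-1,1]^J$ with

$$\|A(\nu\sigma)\|_\nu\ge\frac{\sqrt{2/\pi}}d\cdot\frac9{16}\cdot\frac\lambda{2r}\ge\frac{2\lambda}{9rd}.$$

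Set

$$s=\frac1{18r^2d},\qquad u=\frac s2\big(\sigma-\langle\nu,\sigma\rangle\mathbf 1\big),\qquad h=\nu u.$$

Then $\pm u\in U$ and $\|u\|_\infty\le s$. Since $A\nu=0$, we have $\|Ah\|_\nu\ge s\lambda/(9rd)$.

For $i\in J$, the bound $B_i\ge0$ and (6) give

$$X_i(\nu\pm h)-X_i(\nu)=\pm(Ah)_i+B_i(\pm h)-\bar B(\pm h)\ge\pm(Ah)_i-\lambda rs^2 .$$

Consequently,

$$|(Ah)_i|\le\lambda rs^2+|X_i(\nu)|+|X_i(\nu+h)|+|X_i(\nu-h)|.$$

Taking $\|\cdot\|_\nu$ norms,

$$3\delta\ge\frac{s\lambda}{9rd}-\lambda rs^2=\frac\lambda{324r^3d^2},$$

which proves (8).

**Step 5: return to the prior.** Let $x=\nu+\nu u$ attain $\delta$. Hölder's inequality and $|X_i|\le1$ give

$$\frac{\lambda^2}{\kappa^2}\le\sum_i\nu_iX_i(x)^2\le Q(\nu)\Big(\sum_i\omega_i|X_i(x)|^{2/\gamma}\Big)^\gamma\le Q(\nu)V(x)^\gamma .$$

By (4), $V(x)\ge y^{1+1/(r-1)}$, where $y=\lambda\epsilon/(e\kappa^2)$.

From $3\log r\le r/2+2.4$ and (2), we obtain $\log T+\log\kappa+\frac12\le r-1$. Thus $y\ge1/(e\kappa^2T^2)\ge e^{-2(r-1)}$, and

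$$V(x)\ge\frac{\lambda\epsilon}{e^3\kappa^2}.$$

Since $x\in\Delta_I$, we have $\langle b,x\rangle\le\bar F(x_0)$. Together with (5), this gives

$$R(x)=\Gamma(x)+\langle b,x\rangle-\langle b,\omega\rangle\le2\lambda+\epsilon\le3\lambda.$$

Put mass $\epsilon/(3\lambda)$ on $x$ and the remaining mass on $x_0$. Then $\mathbb ER\le2\epsilon$ and $\mathbb EV\ge\epsilon^2/(3e^3\kappa^2)\ge\epsilon^2/(64\kappa^2)$. Hence $\mathbb ER\le16\kappa\sqrt{\mathbb EV}$. $\square$

**Proof of Theorem 2.**

Fix $g$ and positive weights $q$. By Arzelà–Ascoli, applied to the outer functions, $\mathcal F(g)$ is compact in the uniform norm. The probability measures on $\mathcal F(g)\times[N]$ therefore form a weakly compact convex set.

By Lemma 1(c), feasibility of (3) follows if, for each such measure, the infimum of the expected cost over finitely supported distributions of moves is at most $1/T+32\eta\kappa^2$.

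Fix a measure. Let $\omega$ be the law of $i$, and let $F_i=\mathbb E[F\mid i]$, ignoring indices of probability zero. Each $F_i$ is continuous, convex and constant on the fibers of $g$. Pull these functions and $g$ back by $\nu\mapsto\sum_j\nu_jw_j$. Theorem 1 then supplies a distribution of points $x\in\mathcal W$.

For each such $x$, let $\omega^y$ be the posterior of $i$ after observing $y\sim\mathrm{Bernoulli}(F(x))$. By Pinsker's inequality,

$$\mathbb E\log\frac{q_i}{\omega_i^y}=-\mathrm{KL}(\omega\|q)-\sum_i\omega_i\,\mathrm{KL}\big(\mathrm{Ber}(F_i(x))\,\|\,\mathrm{Ber}(\bar F(x))\big)\le-2V(x).$$

Use the positive vectors $q^y=(1-\tau)\omega^y+\tau\mathbf 1/N$, and let $\tau\downarrow0$. The infimum of the expected cost is at most

$$\mathbb ER-\frac2\eta\mathbb EV\le\frac1T+16\kappa\sqrt{\mathbb EV}-\frac2\eta\mathbb EV\le\frac1T+32\eta\kappa^2 .$$

Thus (3) is feasible.

For measurability, enumerate the distributions with rational weights on a countable dense set of moves, and take the first that satisfies (3). One exists because (3) is strict and $\mathcal F(g)$ is equicontinuous. The choice is measurable because the left side of (3) is upper semicontinuous in $(g,q,w_1,\dots,w_N)$, again by Arzelà–Ascoli.

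Conditionally on the past, on $F_t$ and on the move, $y_t$ is Bernoulli with mean $F_t(x_t)$. So (3) gives

$$\mathbb E[F_t(x_t)-F_t(w_i)]\le\frac2T+32\eta\kappa^2+\frac1\eta\,\mathbb E\log\frac{q_{t+1,i}}{q_{t,i}}.$$

The sum over $t$ is at most $2+32\eta\kappa^2T+\eta^{-1}\log N$. Substituting (2) completes the proof. $\square$

**Proof of Corollary 1.**

For (a), take preimages of a maximal $1/(L_fT)$-separated subset of $g(\mathcal W)$. There are at most $(1+2L_fD_gT)^d$ of them. For (b), take a $1/(L_fL_gT)$-net of $\mathcal W$ with at most $(1+2L_fL_gDT)^p$ points. Repeat a point if necessary so that $N\ge2$.

In both cases, each $w$ has a reference point $w_i$ with $|F_t(w)-F_t(w_i)|\le1/T$ for all $t$. Apply Theorem 2. $\square$

## D Proofs for Black-box SCO

**Proof of Theorem 3.**

We combine Corollary 1(a) with increasing proximal regularization, as in [17]. Put

$$C=L_g(L_f+\alpha_f\sqrt{V_g}),\qquad K=1+\lceil\log_2n\rceil,\qquad \lambda_k=\frac{14\cdot2^{k-1}C}{D\sqrt n},\qquad T=\lfloor m/K\rfloor .$$

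The bound is trivial if $T=0$. Take disjoint inner batches $S_1,\dots,S_K$ of sizes $n_k=\lfloor n/(2k^2)\rfloor$. Since $n\ge200$ implies $n\ge2K^2$, we have $n_k\ge n/(4k^2)$.

Start from any $c_0\in\mathcal W$. At stage $k$, let

$$\psi_k(w)=\tfrac{\lambda_k}2\|w-c_{k-1}\|^2,\qquad H_k=f\circ g_{S_k}+\psi_k .$$

Let $u_k'$ minimize $H_k$ over $\mathcal W$, and let $u_k$ minimize $F+\psi_k$ over $\mathcal W$. As $H_k(c_{k-1})\le1$, the point $u'_k$ lies in $\mathcal W_k=\{w\in\mathcal W:\psi_k(w)\le1\}$.

On $\mathcal W_k$, the convex function $H_k/2$ factors through the known map $(L_fg_{S_k},\psi_k)$ into $\mathbb R^{d+1}$. The range of this map has diameter at most $L_fL_gD+1$. The outer function is $(v,t)\mapsto\frac12(f(v/L_f)+\mathrm{clip}(t))$, which is $1$-Lipschitz. One fresh outer sample gives an unbiased value of $H_k/2$ in $[0,1]$.

Run Algorithm 1 on $\mathcal W_k$ for $T$ rounds, and let $c_k$ be the average play. Corollary 1(a) gives

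$$\mathbb E[H_k(c_k)-H_k(u_k')]\le\epsilon_0=\tilde O(d^{5/2}/\sqrt T).$$

Strong convexity of $H_k$ and the two optimality conditions give

$$\lambda_k\|u_k'-u_k\|\le\|\nabla(f\circ g_{S_k})(u_k)-\nabla F(u_k)\|.$$

The vector on the right equals

$$(\nabla g_{S_k}-\nabla g)\nabla f(g)+\nabla g_{S_k}\big(\nabla f(g_{S_k})-\nabla f(g)\big),$$

evaluated at $u_k$. The point $u_k$ is independent of $S_k$, so this vector has root mean square at most $C/\sqrt{n_k}$. Using strong convexity once more,

$$\lambda_k\,\mathbb E\|c_k-u_k\|^2\le4\epsilon_0+\frac{2C^2}{\lambda_kn_k}.$$

The definition of $u_k$ and the $C$-Lipschitz continuity of $F$ imply

$$\begin{aligned}F(u_1)&\le\min F+\lambda_1D^2/2,\\ F(u_{k+1})&\le F(u_k)+\lambda_k\|u_k-c_k\|^2,\\ F(c_K)&\le F(u_K)+\lambda_K\|u_K-c_K\|^2+C^2/(4\lambda_K).\end{aligned}$$

Add these inequalities, and use $\sum_{k\ge1} k^22^{1-k}=12$ and $2^{K-1}\ge n$. The result is

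$$\mathbb EF(c_K)-\min F\le\Big(7+\frac{96}{14}+\frac1{56}\Big)\frac{CD}{\sqrt n}+4K\epsilon_0 .$$

The coefficient is below $14$, so $\hat w=c_K$ proves the theorem. $\square$

**Proof of Theorem 4.**

Apply Lemma 3 with $k=1$.

For (a), take $l=d$ and $T=m$. Let $\mathcal W=[-a,a]^d\times\{0\}^{p-d}$, let $g_z$ project onto the first $d$ coordinates, and let $f_{\bar z}=\xi+h_{\theta,1}$.

For (b), take $l=p$, $T=n$ and $\mathcal W=[-a,a]^p$. Let $g_z=\xi+h_{\theta,1}$ and $f_{\bar z}(v)=\frac12+\chi_{0.3}(v-\frac12)$. Every $g_S$ takes values in $[0.2,0.8]$, where $f$ is the identity.

In both cases $f\circ g_S$ is affine on $\mathcal W$, and the stated constants are valid. $\square$

**Proof of Theorem 5.**

**(a)** Choose $P\subset\mathcal W$ whose image is an $\epsilon/(2L_f)$-net of $g(\mathcal W)$, with $|P|\le(1+4L_fL_gD/\epsilon)^d$. Then $\min_PF\le\min_{\mathcal W}F+\epsilon/2$. Repeat the following step until $P$ is empty.

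Let $k=\lceil|P|/(d+1)\rceil$, and select $(d+1)(k-1)+1$ points of $P$. By Lemma 1(b), there is a center $v\in\mathbb R^d$ whose fiber $g^{-1}(v)\subset\mathcal W$ meets the convex hull of any $d(k-1)+1$ selected points.

Query $f(v)$ and $d$ nearby values. Forward differences with a sufficiently small step give $\zeta$ with $\|\zeta-\nabla f(v)\|\le\epsilon/(4L_gD)$. For $x\in g^{-1}(v)$, the learner knows

$$\psi(x,w)=\liminf_{t\downarrow0}\ t^{-1}\langle\zeta,\ g(x+t(w-x))-v\rangle .$$

Because $f$ is differentiable and $g$ is Lipschitz, $|\psi(x,w)-F'(x;w-x)|\le\epsilon/4$.

Delete every $w\in P$ with $\psi(x,w)\ge-\epsilon/4$ for some $x\in g^{-1}(v)$. By convexity, each deleted point satisfies $F(w)\ge f(v)-\epsilon/2$. Each surviving point belongs to

$$\{w\in\mathcal W:\ F'(x;w-x)<0\ \text{ for all }x\in g^{-1}(v)\}.$$

This set is convex and disjoint from $g^{-1}(v)$. It therefore contains at most $d(k-1)$ selected points, so at least $k$ points are deleted.

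The process ends after at most $1+(d+1)\log|P|$ steps, where $|P|$ is the initial size. Each step uses $d+1$ queries. Output any point in the fiber of the center with the smallest $f(v)$. The best initial point was deleted at some step, so the output is $\epsilon$-optimal.

**(b)** Let $\mathcal W=\Delta_M$, and let $u_1,\dots,u_M$ be equally spaced unit vectors in $\mathbb R^2$. Write $w_{(1)}\ge w_{(2)}$ for the two largest coordinates of $w$, and $j(w)$ for an index of the largest. Define

$$g(w)=\big(w_{(1)},\ (w_{(1)}-w_{(2)})\,u_{j(w)}\big).$$

This map is continuous, piecewise linear and $2$-Lipschitz. Put

$$\phi_i(v)=\big(\|v\|-M\operatorname{dist}(v,\mathbb R_+u_i)\big)_+,\qquad f_i(t,v)=\mathrm{clip}(t-\phi_i(v)).$$

Each $f_i$ is $(M+2)$-Lipschitz. The sets $\{\phi_i>0\}$ are disjoint, since each lies within angle $\pi/(2M)$ of $u_i$. It follows that

$$f_i(g(w))=\max_{j\ne i}w_j.$$

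This function is convex with minimum $0$. A value below $1/M$ forces $i$ to be the unique largest coordinate of $w$.

Fix the learner's random seed, and run it for $b$ queries on $f_0(t,v)=\mathrm{clip}(t)$. At most $b$ of the $f_i$ would change an answer, and the output succeeds for at most one other index. For uniform $i$, the success probability is thus at most $(b+1)/M$. $\square$

## E Proofs of Applications

**Proof of Corollary 2.**

**(a)** Apply Corollary 1(b) with $F_t=f_{z_t}\circ g_{z_t}$, and output the average play. The server draws the bit $y_t$.

There is one point to check: $x_t$ depends on $g_{z_t}$, so it is not independent of $z_t$, and the usual online-to-batch argument does not apply to it. We therefore output the average of *context-independent* points instead, using the following version of Algorithm 1.

Let $\bar w(q)=\sum_jq_jw_j$. In the definition of $\Lambda_q$, replace the leading term $F(x)$ by $F(\bar w(q))$, and keep the bracket unchanged. We show that the minimax value of this modified cost is at most $1/T+C_1\eta\kappa^2$, for an absolute constant $C_1$.

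Fix a prior as in the proof of Theorem 2. In the proof of Theorem 1, replace $x_0$ by $\omega$, so that $\epsilon=R(\omega)$, and replace $I$ by $[N]$. Suppose that $\epsilon>1/T$. We have $\Gamma(\omega)=\epsilon$, $Q(\omega)=1$ and $\Gamma\le1$. The maximizer of $\Gamma/Q^\gamma$ therefore again satisfies $\epsilon Q(\nu)^\gamma\le\lambda\le1$.

This is all that (4)–(8) and the lower bound on $V(x)$ require. So there is a point $x$ with $V(x)\ge\epsilon^2/(e^3\kappa^2)$. In all cases, some $x$ satisfies

$$R(\omega)\le1/T+5\kappa\sqrt{V(x)}. \tag{9}$$

The modified cost involves $R(q)$, so we need (9) for a mismatched center. Put $\mathcal K=\mathrm{KL}(\omega\|q)$. For indices with $\omega_i=0$, set $F_i=\bar F$. Apply (9) with the prior $q$, and write $\bar F_q,R_q,V_q$ for the resulting quantities.

Pinsker's inequality gives

$$R(q)-R_q(q)=\sum_i(\omega_i-q_i)\big(F_i(q)-b_i\big)\le\sqrt{2\mathcal K}.$$

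Also $q_i\le2\omega_i+2(\sqrt{q_i}-\sqrt{\omega_i})^2$ and $\sum_i(\sqrt{q_i}-\sqrt{\omega_i})^2\le\mathcal K$. Hence

$$V_q(x)\le\sum_iq_i\big(F_i(x)-\bar F(x)\big)^2\le2V(x)+2\mathcal K.$$

With $\mathcal I=\mathcal K+2V(x)$, these bounds give

$$R(q)\le1/T+(5\kappa+1)\sqrt{2\mathcal I}\le1/T+8\kappa\sqrt{\mathcal I}.$$

The posterior update contributes at most $-\mathcal I/\eta$, by the identity in the proof of Theorem 2. The minimax value is therefore at most $1/T+16\eta\kappa^2$, and (3) is feasible for the modified cost.

The same telescoping sum now yields

$$\mathbb E\sum_{t=1}^T\big(F_t(\bar w(q_t))-F_t(w_i)\big)\le2+12\kappa\sqrt{T\log N}.$$

The weights $q_t$ are independent of $z_t$. By Jensen's inequality, the final output $\hat w=\frac1T\sum_t\bar w(q_t)$ satisfies

$$\mathbb EF(\hat w)\le\min_iF(w_i)+\frac2T+12\kappa\sqrt{\frac{\log N}T}. \tag{10}$$

Taking $T=n$ and the net from Corollary 1(b) proves (a).

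**(b)** Put $L=L_fL_g$. The claim is trivial unless $n\ge\max\{6,d^5\}$, so assume this. Let $k=\lceil\sqrt n/d^{5/2}\rceil\le n/2$. Let $\mathcal Z$ be an $L_f/\sqrt k$-net inside the ball of radius $L_f$ in $\mathbb R^d$, with $|\mathcal Z|\le(3\sqrt k)^d$.

Fix $u_1\in\mathcal W$. For every sequence $\zeta\in\mathcal Z^k$, run

$$u_{t+1}=\Pi_{\mathcal W}\Big(u_t-\frac D{L\sqrt k}\nabla g_{z_t}(u_t)\zeta_t\Big),\qquad t\le k,$$

and take $\frac1k\sum_{t\le k}u_t$ as a reference point. This uses no server feedback.

One of these runs has each $\zeta_t$ equal to the net point nearest to $\nabla f_{z_t}(g_{z_t}(u_t))$. That run is projected SGD whose gradient estimates have norm at most $L$ and error at most $L/\sqrt k$. The projection inequality gives, for a minimizer $w^*$ of $F$,

$$\sum_{t\le k}\langle\nabla g_{z_t}(u_t)\zeta_t,\ u_t-w^*\rangle\le LD\sqrt k.$$

In that run, $u_t$ depends only on $z_1,\dots,z_{t-1}$. Its reference point therefore has excess risk at most $2LD/\sqrt k$.

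Condition on the first $k$ samples, and apply (10) to the remaining $n-k$, with $\log N\le kd\log(3\sqrt k)$. The total excess risk is at most $2LD/\sqrt k+\tilde O(d^2\sqrt{kd/n})$, which proves (b).

**(c)** Apply Lemma 3 with $l=d$, $T=n$ and $k=\lfloor\min\{p,\sqrt n\}/d\rfloor$. Take $z=(j,\xi)$, $g_z(w)=w_{j\cdot}$ and $f_z=\xi+h_{\theta,j}$, and fix the unused coordinates at zero.

Since $\frac12\min\{p,\sqrt n\}\le dk\le\sqrt n$, the lower bound is

$$\frac{d\sqrt{k/n}}{64\pi}\ge\frac{\sqrt d}{300}\min\{\sqrt{p/n},\,n^{-1/4}\}.\qquad\square$$

## F Key Challenges and Technical Tools

**(1) Choosing where to explore.** The arguments of [5, 6] use the geometry of convex sets in $\mathbb R^d$. Here convexity holds in one space and low dimension in another. Our main new step is to maximize the objective gap, divided by a norm of the density relative to the prior. This single choice gives both the curvature bound (6) and the diagonal slope bound (7).

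**(2) Recovering the dimension.** The curvature bound makes every $F_i$ differentiable at the chosen point, along its face. The Borsuk–Ulam theorem then turns continuity of the inner map into a bound on the rank of the gradients.

**(3) Borrowed tools.** Lemma 2 combines a rank argument in the spirit of [11] with the Gaussian signs used for the little Grothendieck inequality. The passage from an information ratio to an algorithm follows [9, 10], and the proximal stages follow [17].
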